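# When Does Indirect Feedback Beat the Best Affine Controller?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model predictive control (MPC) with indirect feedback is known to have an average cost no larger than that of its tube controller. We ask when it improves on the *best* affine controller meeting the same chance constraints. For linear systems with i.i.d. Gaussian noise, quadratic cost and chance constraints on scalar outputs, and under a regularity condition, we assign an explicit index to each output. If no index exceeds one, no choice of linear tube controller, reachable sets, horizon or objective achieves a lower average cost than the affine optimum. If the outputs with active constraints can be stably decoupled, the converse holds as well, for a suitably tuned MPC started at the optimal set point. For a stable plant with symmetric input constraints that the LQR violates, the criterion is that their common two-sided probability level exceeds 78.99%. At every higher level there are multi-input plants on which the advantage of MPC is exponential in the state dimension.

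## I. Introduction

Unbounded disturbances make it difficult to keep an MPC problem feasible. The indirect-feedback scheme of Hewing, Wabersich and Zeilinger [1] resolves this by splitting the state into two parts. A nominal state obeys tightened constraints and is never reset, while an error evolves linearly under a tube gain $K$. Measurements enter the optimization only through its objective. For quadratic costs and zero-mean i.i.d. noise, the average cost is at most that of the feedback $u=Kx$, and in the simulations of [1] it is considerably lower.

The gain $K$, however, is a design choice, and the best linear controller under stationary chance constraints can be computed offline [2]. It is therefore natural to ask whether online optimization achieves anything in the long run beyond compensating for a poorly chosen gain.

The answer is known when the unconstrained LQR is admissible, in which case indirect feedback recovers its performance [3], [4]. Schießl et al. [5] bound the average cost from both sides under stochastic dissipativity, and verify that hypothesis for linear-quadratic Gaussian problems with an admissible LQR. Köhler, Geuss and Zeilinger [6] compare indirect feedback with robustly tightened MPC in limiting cases. To our knowledge, the comparison with the best affine controller has not been settled when the constraints are active in stationarity.

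We make this comparison for i.i.d. Gaussian noise and quadratic cost, under a regularity condition. Each constrained output receives an index $\Gamma_j$, computed from the affine optimum and its multipliers. If all $\Gamma_j\le 1$, no indirect-feedback controller has a lower average cost (Theorem 1). If some $\Gamma_j>1$ and the outputs with active constraints can be stably decoupled, a suitably tuned instance of the MPC in [1], started at the optimal set point, is strictly better (Theorem 2). For symmetric input constraints, the critical Gaussian quantile is $\sqrt{\pi/2}$. The same constant limits the scheme under correlated Gaussian disturbances and symmetric constraints (Theorem 3), and above it the advantage can be arbitrarily large (Theorem 4).

The constant comes from the correlation of a Gaussian variable with its sign. This is classical [7] and underlies statistical linearization of saturating controllers [8], where it is used as an approximation. Our lower bound is a duality argument, as are the bounds of Wang and Boyd [9] for input-constrained control. The contribution here is the exact criterion and its attainment by the receding horizon controller. Schemes that reset the nominal state, such as [10], are not covered.

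## II. Preliminaries

### A. Notation

We write $x(k)$ for closed-loop quantities and $x_i$ for predictions. The Euclidean norm is $|x|$, and $\|x\|_W^2=x^\top Wx$. For sequences of matrices we use the corresponding Frobenius inner products, summed over time. The standard deviation is $\operatorname{sd}$, and $g$ is a standard normal variable with distribution function $\Phi$. We set $A_K=A+BK$ and denote the Pontryagin difference by $\ominus$.

### B. Considered System

Consider
$$x(k+1)=Ax(k)+Bu(k)+w(k), \tag{1}$$
with $x(k)\in\mathbb R^{n_x}$, $u(k)\in\mathbb R^{n_u}$, $(A,B)$ stabilizable and $x(0)$ deterministic. Except in Section V-A, the $w(k)$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succeq0$. The input $u(k)$ is measurable with respect to $\mathcal F_k=\sigma(w(0),\dots,w(k-1))$. With $\xi=(x,u)$, the cost is
$$J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\, l(\xi(k)),\qquad l(\xi)=\|\xi-\xi_r\|_W^2,\quad W\succ0 .$$
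Finitely many outputs $y_j=h_j^\top\xi$, with $h_j=(h_j^x,h_j^u)$, are subject to
$$\Pr(y_j(k)\le b_j^+)\ge p_j,\qquad \Pr(y_j(k)\ge b_j^-)\ge p_j . \tag{2}$$
The bounds are finite, $p_j\in(1/2,1)$, and $q_j=\Phi^{-1}(p_j)$. We call the problem *symmetric* if $\xi_r=0$ and $b_j^\pm=\pm b_j$ for all $j$.

Let $r_j$ be the relative degree of $y_j$, assumed finite. Thus $r_j=0$ if $h_j^u\ne0$, and otherwise $r_j$ is the least $r\ge1$ with $h_j^{x\top}A^{r-1}B\neq0$. The last $r_j$ disturbances reach $y_j$ before a controller can react. They contribute the variance
$$\underline\sigma_j^2=\sum_{i<r_j}h_j^{x\top}A^i\Sigma (A^i)^\top h_j^x ,$$
which is zero for an input constraint.

### C. Indirect Feedback

Split $\xi=\nu+\varepsilon$ into a nominal part $\nu=(z,v)$ and an error $\varepsilon=(e,e_u)$, with
$$\begin{aligned} z(k+1)&=Az(k)+Bv(k), & z(0)&=x(0),\\ e(k+1)&=Ae(k)+Be_u(k)+w(k), & e(0)&=0 .\end{aligned}\tag{3}$$
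Here $v(k)$ is $\mathcal F_k$-measurable, and $e_u(k)$ is a fixed linear function of $w(0),\dots,w(k-1)$, for instance $Ke(k)$. Write $\zeta_j=h_j^\top\nu$ and $\eta_j=h_j^\top\varepsilon$.

**Definition 1** (Indirect-feedback controller). A controller of the form (3) is an *indirect-feedback controller* if each $\zeta_j(k)$ lies almost surely in a deterministic interval $I_j(k)$, with center $a_j(k)$ and half-width $\beta_j(k)\ge0$, such that at all times
$$a_j+\beta_j+q_j\operatorname{sd}(\eta_j)\le b_j^+,\qquad a_j-\beta_j-q_j\operatorname{sd}(\eta_j)\ge b_j^- . \tag{4}$$

Condition (4) implies (2). It holds whenever each half-space is tightened by a probabilistic reachable set (PRS) of level $p_j$. The definition therefore covers the scheme of [1] with any gain, PRS, horizon, terminal ingredients and objective, including soft constraints.

Our positive results use that scheme with a singleton terminal set, as in both examples of [1]:
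$$\begin{aligned}\min_{\{v_i\}}\quad&\mathbb E\Big[\sum_{i<N}l(z_i+e_i,\;v_i+Ke_i)\,\Big|\,\mathcal F_k\Big]\\ \text{s.t.}\quad& z_{i+1}=Az_i+Bv_i,\quad e_{i+1}=A_Ke_i+w(k+i),\\ &h_j^\top(z_i,v_i)\in I_j\quad\text{for all } j \text{ and } i<N,\\ &z_0=z(k),\quad e_0=x(k)-z(k),\quad z_N=\bar x .\end{aligned}\tag{5}$$
The state $\bar x$ belongs to a steady state that satisfies the tightened constraints. The applied input is $u(k)=v_0^*+Ke(k)$, and $z(k+1)=z_1^*$. Shifting the optimal plan shows recursive feasibility.

## III. The Affine Benchmark

### A. Definition

The stationary closed loop of a stabilizing time-invariant affine controller, possibly dynamic, is Gaussian. It is described by its mean $\bar\xi=(\bar x,\bar u)$ and its square-summable response $\Psi=(\Psi_i)_{i\ge0}$ to normalized noise. Put $\psi_j=(h_j^\top\Psi_i)_{i\ge0}$, so that $\operatorname{sd}(y_j)=\|\psi_j\|$. The best affine cost is
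$$\begin{aligned}J^*=\min_{\bar\xi,\Psi}\quad& l(\bar\xi)+\|\Psi\|_W^2\\ \text{s.t.}\quad&\bar x=A\bar x+B\bar u,\quad \Psi_0^x=\Sigma^{1/2},\quad\Psi^x_{i+1}=[A\;\,B]\Psi_i,\\ &b_j^-+q_j\|\psi_j\|\le h_j^\top\bar\xi\le b_j^+-q_j\|\psi_j\| .\end{aligned}\tag{6}$$
This is the design problem of [2] with a free set point. It is strongly convex, so if feasible it has a unique solution $(\bar\xi^*,\Psi^*)$. Let $\sigma_j^*=\|\psi_j^*\|$. We call output $j$ *tight* if at least one of its two inequalities is active at the solution.

**Assumption 1** (Regularity). Some feasible point of (6) satisfies all inequalities strictly, and $\sigma_j^*>\underline\sigma_j$ for every tight output.

The first $r_j$ entries of $\psi_j$ are fixed and have squared norm $\underline\sigma_j^2$, so $\|\psi_j\|\ge\underline\sigma_j$ always holds. The second condition therefore follows from the first for an output with both bounds active. In particular, it is automatic in symmetric problems.

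### B. Multipliers and the Index

Strict feasibility gives Lagrange multipliers $\mu_j^\pm\ge0$ for the bounds $b_j^\pm$ [11, Sec. 8.3]. Fix one choice and set
$$\mu_j=\mu_j^++\mu_j^-,\qquad \alpha_j=\mu_j^+-\mu_j^- .$$
If $\mu_j>0$, define
$$\lambda_j^*=\frac{\mu_jq_j}{2\sigma_j^*},\qquad \rho_j=\sqrt{1-\underline\sigma_j^2/\sigma_j^{*2}},\qquad \boxed{\ \Gamma_j=\mathbb E\Big|\frac{\alpha_j}{\mu_j}+q_j\rho_j\,g\Big|\ } \tag{7}$$
If $\mu_j=0$, set $\lambda_j^*=\Gamma_j=0$. We call $\Gamma_j$ the *index* of output $j$.

From now on we shift coordinates so that $\bar\xi^*=0$. Let $W_\lambda=W+\sum_j\lambda_jh_jh_j^\top$. Whenever $W_\lambda\succ0$, let $K(\lambda)$ and $P(\lambda)$ be the LQR gain and Riccati matrix for this weight.

**Lemma 1** (Cost identity). *Under Assumption 1, $\Psi^*$ is the response of the static gain $K^*=K(\lambda^*)$. Moreover, there is a vector $s$ with the following property. Let $W_\lambda\succ0$, $K=K(\lambda)$ and $P=P(\lambda)$. Then all $\varepsilon=(e,Ke)$ and $\nu=(z,v)$ satisfy*
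$$\begin{aligned} l(\varepsilon+\nu)={}&l(\varepsilon)+\|\nu\|_W^2-\sum_j(\alpha_j+2\lambda_jh_j^\top\varepsilon)\,h_j^\top\nu\\ &+(s+2Pe)^\top z-(s+2PA_Ke)^\top(Az+Bv).\end{aligned}\tag{8}$$

*Proof.* The solution of (6) minimizes the Lagrangian subject to the equality constraints. If $\mu_j>0$, then $\mu_jq_j\|\psi_j\|$ and $\lambda_j^*\|\psi_j\|^2$ have the same derivative at $\psi_j^*\neq0$. Hence $\Psi^*$ minimizes $\|\Psi\|^2_{W_{\lambda^*}}$, and the unique minimizer is the LQR response.

Stationarity in $\bar\xi$ says that $\nabla l(0)+\sum_j\alpha_jh_j$ is orthogonal to all steady states. Thus, for some $s$,
$$\nabla l(0)^\top\nu=-\sum_j\alpha_jh_j^\top\nu+s^\top(z-Az-Bv).$$
The Riccati equation gives $\|\nu\|_{W_\lambda}^2+\|Az+Bv\|_P^2=\|z\|_P^2+\|v-Kz\|_S^2$ for some $S\succ0$. By polarization,
$$\nu^\top W_\lambda\varepsilon=z^\top Pe-(Az+Bv)^\top PA_Ke .$$
Substitute both formulas into $l(\varepsilon+\nu)=l(\varepsilon)+\|\nu\|_W^2+\nabla l(0)^\top\nu+2\nu^\top W\varepsilon$. ∎

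## IV. Indirect Feedback versus Affine Control

The index compares two first-order effects. Leaving the nominal output an interval of half-width $\beta_j$ requires a more cautious tube, at a cost of $\mu_j\beta_j$. The best use of that interval is to switch between its endpoints, which recovers $\mu_j\Gamma_j\beta_j$. The next two theorems make this precise.

### A. Lower Bound

**Theorem 1** (Lower bound). *Under Assumption 1, every indirect-feedback controller satisfies, for any initial state,*
$$J\ \ge\ J^*-\limsup_{k\to\infty}\sum_j\mu_j(\Gamma_j-1)\beta_j(k).$$
*In particular, $J\ge J^*$ if all $\Gamma_j\le1$.*

*Proof.* We may assume $J<\infty$. Let $\xi^*(k)$ be the closed loop under $u=K^*x$, started at zero and driven by the same noise. Then $\mathbb E\,l(\xi^*(k))\to J^*$, and $\operatorname{sd}(y_j^*(k))$ increases to $\sigma_j^*$. Put
$$m_j(k)=\alpha_j+2\lambda_j^*y_j^*(k),\qquad \phi(k)=\mathbb E\big[(s+2P(\lambda^*)x^*(k))^\top(x(k)-x^*(k))\big].$$
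Apply (8) with $\xi^*(k)$ in place of $\varepsilon$ and $\xi(k)-\xi^*(k)$ in place of $\nu$. Since $x(k+1)-x^*(k+1)$ is $\mathcal F_k$-measurable,
$$\mathbb E\,l(\xi(k))\ge\mathbb E\,l(\xi^*(k))-\sum_j\mathbb E\big[m_j(k)(y_j(k)-y_j^*(k))\big]+\phi(k)-\phi(k+1). \tag{9}$$

Fix $j$ with $\mu_j>0$ and a time $k\ge r_j$, and omit the time argument. The error $\eta_j$ has mean zero, so Cauchy–Schwarz gives
$$\mathbb E[m_j\eta_j]\le2\lambda_j^*\sigma_j^*\operatorname{sd}(\eta_j)=\mu_jq_j\operatorname{sd}(\eta_j).$$
The nominal output $\zeta_j$ is $\mathcal F_{k-r_j}$-measurable. The variable $\hat m_j=\mathbb E[m_j\mid\mathcal F_{k-r_j}]$ is Gaussian, with mean $\alpha_j$ and standard deviation at most $\mu_jq_j\rho_j$. As $\mathbb E|\alpha_j+cg|$ is nondecreasing in $c\ge0$,
$$\mathbb E[m_j\zeta_j]=\alpha_ja_j+\mathbb E[\hat m_j(\zeta_j-a_j)]\le\alpha_ja_j+\mu_j\Gamma_j\beta_j .$$
Adding these bounds and using (4),
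$$\begin{aligned}\mathbb E[m_jy_j]&\le\mu_j^+\big(a_j+\beta_j+q_j\operatorname{sd}(\eta_j)\big)-\mu_j^-\big(a_j-\beta_j-q_j\operatorname{sd}(\eta_j)\big)+\mu_j(\Gamma_j-1)\beta_j\\ &\le\mu_j^+b_j^+-\mu_j^-b_j^-+\mu_j(\Gamma_j-1)\beta_j .\end{aligned}\tag{10}$$
By complementary slackness,
$$\mu_j^+b_j^+-\mu_j^-b_j^-=\mu_jq_j\sigma_j^*=\lim_{k\to\infty}\mathbb E[m_j(k)y_j^*(k)].$$
Finally, $J<\infty$ implies $\mathbb E|x(T)|^2=O(T)$, so $\phi(T)=O(\sqrt T)$. Averaging (9) over $k<T$ proves the claim. ∎

### B. Attainment by the MPC

**Assumption 2** (Stable decoupling). There are matrices $F,G$, with $A_F$ Schur stable, such that the nominal input $v=Fz+Gc$ gives $\zeta_j(k+r_j)=c_j(k)$ for every tight output, every initial state and every sequence $c$.

This holds with $F=0$ if $A$ is Schur stable and the tight outputs are distinct input components. It also holds for a single-input plant with one tight output that is strictly minimum phase. Outputs that are not tight are unrestricted.

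**Theorem 2** (Matching upper bound). *Let Assumptions 1 and 2 hold, and fix $\omega_j>0$ for each tight output. There are constants $C$, $N_0$ and $\kappa\in(0,1)$, and for each $N\ge N_0$ constants $C_N,t_N>0$, with the following property. For $0<t<t_N$ there are a stabilizing gain $K$ and intervals $I_j$, with $I_j=[-\omega_jt,\omega_jt]$ for tight outputs, such that the MPC (5) with $x(0)=\bar x=0$ is an indirect-feedback controller and*
$$J\ \le\ J^*-t\sum_{j\ \mathrm{tight}}\mu_j(\Gamma_j-1)\omega_j+CN\kappa^Nt+C_Nt^2 .$$

*Proof.* See Appendix. ∎

For an output with both bounds active, the construction uses the exact stationary quantile tightening. If only one bound is active, it also tightens the other bound more than necessary.

### C. The Criterion

**Corollary 1** (Exact criterion). *Under Assumptions 1 and 2, an indirect-feedback controller with $J<J^*$ exists if and only if $\max_j\Gamma_j>1$. In that case it can be taken to be an MPC (5) started at the optimal set point.*

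*Proof.* Necessity is Theorem 1. If $\Gamma_j>1$, take $\omega_j=1$ and the other weights so small that the sum in Theorem 2 is positive. Then choose $N$ large, and afterwards $t$ small. ∎

**Corollary 2** (Evaluation of the index). *Let Assumption 1 hold and $\mu_j>0$.*

1. *If only one bound of output $j$ is active, then $\Gamma_j>1$.*
2. *In a symmetric problem the multipliers can be chosen with $\mu_i^+=\mu_i^-$ for all $i$, and then*
$$\Gamma_j>1\iff q_j^2\Big(1-\frac{q_j^2\,\underline\sigma_j^2}{b_j^2}\Big)>\frac\pi2 . \tag{11}$$

*Proof.* In the first case $\Gamma_j=\mathbb E|1+q_j\rho_jg|>1$, since $q_j\rho_j>0$. In a symmetric problem the optimal mean is zero and minimizes $l$, and the two bounds of an output are active together. Replacing $\mu_i^\pm$ by their average therefore preserves the optimality conditions. Then $\Gamma_j=\sqrt{2/\pi}\,q_j\rho_j$ and $\sigma_j^*=b_j/q_j$, which gives (11). ∎

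**Remark 1** (Two-sided constraints). In a symmetric problem, the results also hold for the constraints $\Pr(|y_j|\le b_j)\ge2p_j-1$, tightened by any PRS of that level. The benchmark is unchanged, because zero mean is best for both cost and probability. Any such PRS has width at least $2q_j\operatorname{sd}(\eta_j)$ in the output $y_j$. Hence $\beta_j+q_j\operatorname{sd}(\eta_j)\le b_j$, which is all that (10) uses when $\mu_j^+=\mu_j^-$. The controller of Theorem 2 satisfies the two-sided constraints by the union bound.

Consider in particular a symmetric problem with a stable plant and constraints on input components only, all at the same level. If the LQR violates them in stationarity, indirect feedback can beat the best affine controller exactly when the two-sided level exceeds
$$2\Phi\big(\sqrt{\pi/2}\big)-1\approx78.99\% ,$$
or about $89.50\%$ per half-space. This threshold does not depend on the plant, the weights or the noise covariance.

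For symmetric state constraints with $\underline\sigma_j>0$, (11) describes a bounded window of levels. The left side is at most $b_j^2/(4\underline\sigma_j^2)$, so the window is empty if $b_j\le\sqrt{2\pi}\,\underline\sigma_j$.

**Remark 2** (Other controllers can do better). In the input-constrained setting above, $J^*$ is not optimal among all causal controllers at any level. Pick $j$ with $\mu_j>0$, use the tube gain $K^*$, and let the only nonzero nominal input be $v_j=t\operatorname{sign}(\eta_j)\mathbf 1\{|\eta_j|>b_j\}$ with $t>0$. The violation events are unchanged. By (8), the average cost changes by $-2\lambda_j^*t\,\mathbb E[|\eta_j|\mathbf 1\{|\eta_j|>b_j\}]+O(t^2)$, with $\eta_j$ stationary. Below the threshold, the obstruction is thus the requirement (4).

## V. Size of the Advantage

### A. A Bound for Correlated Disturbances

The constant $\sqrt{\pi/2}$ also limits the scheme for the correlated disturbances and ellipsoidal PRS of [1]. For a random vector $y$, let $\mathcal E(y)$ be the image of the unit ball under $\operatorname{var}(y)^{1/2}$.

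**Theorem 3** (Linear replacement). *Let $w$ be any zero-mean jointly Gaussian sequence, and let $x(0)=0$. For every controller of the form (3) with square-integrable closed loop, there is a causal linear disturbance feedback whose closed loop $\xi^L$ has the following properties at every time $k$.*

1. *$\mathbb E[\xi^L(k)\xi^L(k)^\top]\preceq\mathbb E[\xi(k)\xi(k)^\top]$.*
2. *Let $H$ be a matrix, $q>0$, and $\mathcal Y=-\mathcal Y$ closed and convex. If $H\nu(k)\in\mathcal Y\ominus q\,\mathcal E(H\varepsilon(k))$ almost surely, then*
$$\min\{q,\sqrt{\pi/2}\}\;\mathcal E(H\xi^L(k))\subseteq\mathcal Y .$$

*Proof.* Let $X^L$ denote the $L^2$ projection of $X$ onto the closed linear span of the components of $w$. The part of this Gaussian space orthogonal to $w(0),\dots,w(k-1)$ is independent of $\mathcal F_k$. Hence $u^L(k)$ is linear in past disturbances. Projecting (1) shows that $x^L$ is the resulting state. The first claim holds because projection contracts every linear functional of $\xi(k)$.

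If $|X|\le\beta$, then, since $X^L$ is zero-mean Gaussian,
$$\mathbb E[(X^L)^2]=\mathbb E[XX^L]\le\beta\,\mathbb E|X^L|=\beta\sqrt{2/\pi}\operatorname{sd}(X^L).$$
Thus $\sqrt{\pi/2}\operatorname{sd}(X^L)\le\beta$.

Let $d$ be a direction in which the support function $h_{\mathcal Y}(d)$ is finite. By symmetry, $|d^\top H\nu|\le h_{\mathcal Y}(d)-q\operatorname{sd}(d^\top H\varepsilon)$. Since $\varepsilon^L=\varepsilon$,
$$\min\{q,\sqrt{\pi/2}\}\operatorname{sd}(d^\top H\xi^L)\le\sqrt{\pi/2}\operatorname{sd}(d^\top H\nu^L)+q\operatorname{sd}(d^\top H\varepsilon)\le h_{\mathcal Y}(d).$$
This is the claimed inclusion in terms of support functions. ∎

Take symmetric scalar constraints and a quadratic cost centered at zero. Under the hypotheses of Theorem 3, indirect feedback at any level above the threshold is then matched in cost, at every time, by a linear controller meeting the constraints at the threshold level.

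### B. Above the Threshold

If the affine controller must meet any higher level, no constant-factor comparison is possible.

**Theorem 4** (Exponential advantage). *Let $q>\sqrt{\pi/2}$ and $\delta=(q-\sqrt{\pi/2})/(q+\sqrt{\pi/2})$. For every $n\ge1$ there is a symmetric problem with $2n$ states, nilpotent $A$, and finitely many inputs, each constrained to $[-1,1]$ with quantile $q$, such that $J^*\ge n\delta^2$. On the same problem, the MPC (5) with $K=0$, $N=2$ and $x(0)=\bar x=0$ never violates a constraint and has $J\le3e^{-n\delta^2/2}$.*

*Proof.* We approximate a ball by a sum of segments, a standard device in convex geometry [12]. Let $\mathbf g\sim\mathcal N(0,I_n)$. For $\theta$ uniform on the unit sphere and $|d|=1$,
$$\mathbb E|\theta^\top d|=\sqrt{2/\pi}\,/\,\mathbb E|\mathbf g|>\sqrt{2/(\pi n)} .$$
Apply the law of large numbers on a fine net of the sphere, noting that $|\theta^\top d|$ is 1-Lipschitz in $d$. This gives unit vectors $\theta_1,\dots,\theta_{n_u}$ with
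$$\frac1{n_u}\sum_j|\theta_j^\top d|\ge\sqrt{2/(\pi n)}\,|d|\quad\text{for all }d.$$
Let $M$ have columns $M_j=(1+\delta)n\sqrt{\pi/2}\;\theta_j/n_u$. Comparing support functions, $M[-1,1]^{n_u}$ contains the ball of radius $(1+\delta)\sqrt n$. Also $\sum_j|M_j|/q=(1-\delta)n$.

Consider the plant and cost
$$x^1(k+1)=w^1(k),\qquad x^2(k+1)=x^1(k)+Mu(k),\qquad l=|x^2|^2+\gamma(|x^1|^2+|u|^2),$$
where $w^1(k)\sim\mathcal N(0,I_n)$ and $\gamma=e^{-n\delta^2/2}/(n+n_u)$.

Every feasible point of (6) has $\operatorname{sd}(u_j)\le1/q$. Therefore
$$\mathbb E[x^{1\top}(x^1+Mu)]\ge n-\sum_j|M_j|/q=\delta n .$$
Cauchy–Schwarz gives $\mathbb E|x^1+Mu|^2\ge n\delta^2$, so $J^*\ge n\delta^2$.

With $K=0$ we may take $I_j=[-1,1]$. In (5), $v_1=0$ is optimal, and $v_0$ minimizes $|x^1(k)+Mv|^2+\gamma|v|^2$ over the cube. Hence
$$J\le\mathbb E\big(|\mathbf g|-(1+\delta)\sqrt n\big)_+^2+\gamma(n+n_u).$$
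Gaussian concentration gives $\Pr(|\mathbf g|\ge\sqrt n+c)\le e^{-c^2/2}$ for $c\ge0$. The expectation is thus at most $\int_0^\infty2c\,e^{-(c+\delta\sqrt n)^2/2}\,dc\le2e^{-n\delta^2/2}$. ∎

## VI. Examples

### A. Double Integrator

The first example of [1] requires $\Pr(|[x]_2|\le3)\ge80\%$ for the velocity. Here $r=1$, $\underline\sigma=1$ and $q\approx1.2816$. The tube gain used there has $q\operatorname{sd}(\eta)\approx1.53<3$ in stationarity, so Assumption 1 holds. The left side of (11) is about $1.343<\pi/2$.

By Theorem 1 and Remark 1, *for every choice of positive definite weights*, some static gain meets the constraint in stationarity and has an average cost no larger than that of any tuning of the scheme. This includes the soft-constrained variant. The MPC remains useful for enforcing the constraint during transients, which the benchmark ignores.

### B. A Window of Probability Levels

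Let $x(k+1)=x(k)+u(k)+w(k)$ with $\Sigma=1$, $l=x^2+100u^2$, and a two-sided chance constraint on $|x|\le3$. Assumption 2 holds with $F=-1$ and $G=1$.

The LQR has $\operatorname{sd}(x)\approx2.349$, so the multiplier is positive above a level of about $79.8\%$. Assumption 1 holds for $q<3$, that is, below about $99.7\%$. Within this range, (11) reads $q^2(1-q^2/9)>\pi/2$. Indirect feedback can therefore beat the best affine controller for levels between about $84.6\%$ and $99.2\%$, and cannot on either side of that window.

## VII. Conclusion

For regular linear-quadratic Gaussian problems whose tight outputs can be stably decoupled, the index (7) decides whether indirect feedback can achieve a lower average cost than affine control. It requires only the offline affine design and its multipliers. Without stable decoupling we have proved one direction only: indices at most one exclude any improvement. An exact criterion for that case, which includes unstable single-input plants with an active input constraint, remains open.

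## Appendix

*Proof of Theorem 2.* The index $j$ ranges over tight outputs unless stated otherwise, and $\beta_j=\omega_jt$. Constants $C$ are independent of $N$, $t$ and $k$. Constants $C_N$ may also depend on $N$.

**Step 1: the tube gain.** Vary the tight components of $\lambda$ near $\lambda^*$. Then $W_\lambda\succ0$, and the gain $K(\lambda)$, its response $\Psi(\lambda)$ and the variances $\sigma_j^2(\lambda)=\|\psi_j(\lambda)\|^2$ are smooth. We claim that $\lambda\mapsto(\sigma_j^2(\lambda))_j$ has an invertible derivative at $\lambda^*$.

Let $\mathcal T$ be the space of square-summable $\Delta$ with $\Delta_0^x=0$ and $\Delta_{i+1}^x=[A\;\,B]\Delta_i$. LQR optimality means that $\langle\Psi(\lambda),\Delta\rangle_{W_\lambda}=0$ for all $\Delta\in\mathcal T$. Differentiating in a direction $d$ gives $\dot\Psi\in\mathcal T$ and
$$\langle\dot\Psi,\Delta\rangle_{W_{\lambda^*}}+\sum_jd_j\langle\psi_j^*,h_j^\top\Delta\rangle=0\qquad(\Delta\in\mathcal T). \tag{12}$$
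Suppose all $\sigma_j^2$ have zero derivative in direction $d$. Taking $\Delta=\dot\Psi$ in (12) yields $\dot\Psi=0$. For each $j$, Assumption 2 provides $\Delta\in\mathcal T$ whose $j$-th output equals $\psi_j^*$ from index $r_j$ onward and vanishes before, and whose other tight outputs vanish. Then (12) gives $d_j(\sigma_j^{*2}-\underline\sigma_j^2)=0$. Hence $d=0$, which proves the claim.

By the inverse function theorem, for small $t$ there is $\lambda=\lambda^*+O(t)$ with $\sigma_j(\lambda)=\sigma_j^*-\beta_j/q_j$. Set $K=K(\lambda)$. The difference $\Psi(\lambda)-\Psi^*$ is $O(t)$ and is $W_{\lambda^*}$-orthogonal to $\Psi^*$. The cost of the tube controller alone is therefore
$$J_K=J^*+\sum_j\lambda_j^*\big(\sigma_j^{*2}-\sigma_j^2(\lambda)\big)+O(t^2)=J^*+\sum_j\mu_j\beta_j+O(t^2). \tag{13}$$

Since $\operatorname{sd}(\eta_j(k))\le\sigma_j(\lambda)$, the intervals $I_j=[-\beta_j,\beta_j]$ satisfy (4). For outputs that are not tight, take $I_j=[b_j^-+q_j\sigma_j(\lambda),\,b_j^+-q_j\sigma_j(\lambda)]$. For small $t$, these intervals contain a fixed neighborhood of zero. We omit these constraints for now and justify this at the end of Step 3.

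**Step 2: the online problem.** Let $\mathcal P$ be the space of nominal plans $\tau=(\nu_0,\dots,\nu_{N-1})$ with $z_N=0$, extended by zeros. Give it the norm $\|\tau\|^2=\sum_i\|\nu_i\|_W^2$. Put $c_{j,i}=h_j^\top\nu_{i+r_j}$, which is a linear function of $\nu_i$.

The outputs $h_j^\top\nu_i$ with $i<r_j$ depend only on $z_0$, and satisfy their constraints by recursive feasibility from $z(0)=0$. The remaining constraints in (5) are equivalent to
$$\tau\in\mathcal P,\qquad z_0=z(k),\qquad |c_{j,i}|\le\beta_j\quad(i<N).$$
Up to a constant, the objective is obtained by replacing $e_i$ with its conditional mean $A_K^ie(k)$. Sum (8) over $i$. The last two terms telescope to a constant, so the MPC minimizes
$$\|\tau\|^2-\sum_{i<N}\sum_jm_{j,i}c_{j,i},\qquad m_{j,i}=\alpha_j+2\lambda_j\,\mathbb E[\eta_j(k+i+r_j)\mid\mathcal F_k]. \tag{14}$$
As $K$ is close to the stabilizing gain $K^*$, we have $|m_{j,i}|\le C(1+|e(k)|)$.

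**Step 3: optimal plans are small.** Let $\mathcal P_0\subseteq\mathcal P$ be the subspace defined by $z_0=0$ and $c=0$, and let $\Pi$ be the orthogonal projection onto $\mathcal P_0^\perp$. The map $\tau\mapsto(z_0,c)$ is injective on $\mathcal P_0^\perp$. Hence
$$\|\Pi\tau\|\le C_N(|z_0|+|c|)\qquad(\tau\in\mathcal P). \tag{15}$$
Adding an element of $\mathcal P_0$ changes neither feasibility nor the linear term of (14). The optimal plan $\tau(k)$ therefore satisfies $\Pi\tau(k)=\tau(k)$. By (15), there is $\vartheta_N\in(0,1)$ with
$$\|\nu(k)\|_W^2\ge\vartheta_N\|\tau(k)\|^2-C_Nt^2 .$$
The shifted plan $\tilde\tau$ has the same initial state as $\tau(k+1)$, and $\|\tilde\tau\|^2=\|\tau(k)\|^2-\|\nu(k)\|_W^2$. Using (15) again,
$$\|\tau(k+1)\|\le\|\Pi\tilde\tau\|+\|\Pi(\tau(k+1)-\tilde\tau)\|\le\sqrt{1-\vartheta_N}\,\|\tau(k)\|+C_Nt .$$
Since $z(0)=0$, it follows that
$$\|\tau(k)\|\le C_Nt\quad\text{for all $k$ and all noise realizations.} \tag{16}$$
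For small $t$ these plans satisfy the omitted constraints. By strict convexity and induction on $k$, they are the optimal plans of the full problem (5).

**Step 4: the first move nearly maximizes the linear term.** By Assumption 2, each nominal input can be written as $v_i=Fz_i+Gc_i+f_i$, where $f_i$ lies in the subspace of inputs that do not affect $c_i$. Then
$$z_{i+1}=A_Fz_i+BGc_i+Bf_i,\qquad\|A_F^i\|\le C\kappa^i$$
for some $\kappa\in(0,1)$. Let $\mathcal V_c$ and $\mathcal V_f$ be the subspaces reachable through $c$ and $f$, respectively. Both are $A_F$-invariant. Since $z(0)=0$ and all past values of $c$ are bounded by $Ct$, we can write
$$z(k)=z'+z'',\qquad z'\in\mathcal V_c,\quad|z'|\le Ct,\qquad z''\in\mathcal V_f,\quad|z''|\le C_Nt,$$
where the last bound uses (16).

We construct a competitor $\tau^\circ$ to the optimal plan $(c,f)$. For a number $\gamma\in(0,1)$ chosen below, multiply all $c_i$ and $f_i$ by $1-\gamma$. Then replace the first move by $c^\circ_{j,0}=\beta_j\operatorname{sign}(m_{j,0})$. The resulting terminal state is
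$$\Big[\gamma A_F^Nz'+A_F^{N-1}BG\big(c_0^\circ-(1-\gamma)c_0\big)\Big]+\gamma A_F^Nz'' .$$

Let $N>n_x$. The bracket lies in $\mathcal V_c$ and has norm at most $C\kappa^Nt$. It can be cancelled by changing the entries of the last $n_x$ vectors $c_i$ by at most $C_1\kappa^Nt$, with $C_1$ independent of $N,t,k,\gamma$. The other term lies in $\mathcal V_f$, and can be cancelled by changing the last $n_x$ vectors $f_i$ by at most $C_Nt$.

Choose $\gamma=C_1\kappa^N/\min_j\omega_j$, which is below one for large $N$. The corrected plan $\tau^\circ$ then ends at zero and satisfies $|c^\circ_{j,i}|\le\beta_j$, so it is feasible. Moreover, $\|\tau^\circ\|\le C_Nt$ and $|c_{j,i}^\circ-c_{j,i}|\le C\kappa^Nt$ for $i\ge1$. Comparing the two values of (14) gives
$$\sum_jm_{j,0}c_{j,0}\ \ge\ \sum_j\beta_j|m_{j,0}|-CN\kappa^Nt\,(1+|e(k)|)-C_Nt^2 . \tag{17}$$

**Step 5: the closed-loop cost.** Apply (8) to $\varepsilon(k)$ and $\nu(k)$, and take expectations. The last two terms telescope because $z(k+1)$ is $\mathcal F_k$-measurable. The boundary terms are bounded, by (16) and $\sup_k\mathbb E|e(k)|\le C$.

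The output $\zeta_j(k+r_j)$ equals the value $c_{j,0}$ chosen at time $k$. Hence
$$\mathbb E\big[(\alpha_j+2\lambda_j\eta_j(k+r_j))\,\zeta_j(k+r_j)\big]=\mathbb E[m_{j,0}c_{j,0}].$$
Also, as $k\to\infty$,
$$\mathbb E|m_{j,0}|\ \to\ \mathbb E\Big|\alpha_j+2\lambda_j\sqrt{\sigma_j^2(\lambda)-\underline\sigma_j^2}\;g\Big|=\mu_j\Gamma_j+O(t).$$
Averaging over time and using (16) and (17), we obtain
$$J\le J_K-\sum_j\mu_j\Gamma_j\beta_j+CN\kappa^Nt+C_Nt^2 .$$
Substituting (13) completes the proof. ∎

## References

[1] L. Hewing, K. P. Wabersich, and M. N. Zeilinger, "Recursively feasible stochastic model predictive control using indirect feedback," arXiv:1812.06860, 2018; *Automatica*, vol. 119, 2020.

[2] G. Schildbach, P. Goulart, and M. Morari, "Linear controller design for chance constrained systems," *Automatica*, vol. 51, pp. 278–284, 2015.

[3] L. Hewing and M. N. Zeilinger, "Performance analysis of stochastic model predictive control with direct and indirect feedback," *IEEE Conf. Decision and Control*, 2020.

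[4] S. Muntwiler, K. P. Wabersich, R. Miklos, and M. N. Zeilinger, "LQG for constrained linear systems: Indirect feedback stochastic MPC with Kalman filtering," arXiv:2212.00351, 2022.

[5] J. Schießl, R. Ou, M. H. Baumann, T. Faulwasser, and L. Grüne, "Closed-loop analysis of linear stochastic MPC with risk-averse constraints," arXiv:2604.11183, 2026.

[6] J. Köhler, F. Geuss, and M. N. Zeilinger, "On stochastic MPC formulations with closed-loop guarantees: Analysis and a unifying framework," arXiv:2304.00069, 2023.

[7] J. J. Bussgang, "Crosscorrelation functions of amplitude-distorted Gaussian signals," MIT Research Laboratory of Electronics, Tech. Rep. 216, 1952.

[8] C. Gökçek, P. T. Kabamba, and S. M. Meerkov, "An LQR/LQG theory for systems with saturating actuators," *IEEE Trans. Automatic Control*, vol. 46, 2001.

[9] Y. Wang and S. Boyd, "Performance bounds for linear stochastic control," *Systems & Control Letters*, vol. 58, pp. 178–182, 2009.

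[10] J. Köhler and M. N. Zeilinger, "Recursively feasible stochastic predictive control using an interpolating initial state constraint," *IEEE Control Systems Letters*, vol. 6, pp. 2743–2748, 2022.

[11] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

[12] T. Figiel, J. Lindenstrauss, and V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Mathematica*, vol. 139, pp. 53–94, 1977.
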